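\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}

\newcommand{\tr}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\states}{\mathcal S}
\newcommand{\actions}{\mathcal A}
\newcommand{\rep}{\tilde{\mathcal V}}
\newcommand{\frep}{\tilde U}
\newcommand{\greedy}{\mathcal G}

\title{Bounding the Loss of Distributionally Robust Approximate Dynamic Programming By Comparing Two Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust approximate dynamic programming (DRADP) selects a policy for a Markov decision process by maximizing a lower bound on its return. Its main guarantee, stated by Petrik (2012), bounds the policy loss by the smallest Bellman residual of a representable value function. This paper proves the guarantee in two lines of inequalities that compare one pair of occupancy frequencies. The same two lines give the $L_\infty$ bound as originally stated and, for the objective that uses a concentration coefficient, the weighted $L_1$ bound with half of the original constant. Both constants are optimal as the discount factor tends to one. A three-state example shows that the two $L_1$ statements of the original paper must be corrected from their printed form.
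\end{abstract}

\section{Introduction} \label{sec:introduction}

Approximate dynamic programming solves a large Markov decision process (MDP) with the help of a few features. A good guarantee for such a method says that the computed policy is nearly optimal whenever the features can represent a good value function. \citet{Petrik2012} introduced \emph{distributionally robust approximate dynamic programming} (DRADP) to obtain guarantees of this kind. The main theorem of that paper bounds the loss of every DRADP solution $\bar\pi$ by the best representable Bellman residual:
\[
\rho^\star-\rho(\bar\pi)\le \frac{2}{1-\gamma}\min_{v\in\rep}\|v-Lv\|_\infty .
\]
Its weighted form, for MDPs with a concentration coefficient $C$, has $2C\|v-Lv\|_{1,\sigma}$ in place of $2\|v-Lv\|_\infty$. These are the first and third theorems in Section~4 of that paper.

The original proof, the only one that we know of, transforms a nested optimization over value functions, policies, and frequencies. It takes sixteen steps for the $L_\infty$ bound and a further chain of relaxations for the weighted bound. One of the steps is not valid: it treats the frequency of the optimal policy as if it were representable for another policy.

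In this paper, we give a shorter proof that manipulates no optimization problem. We fix a value function, take its greedy policy, and subtract the worst representable frequency of this policy from the frequency of the optimal policy. The loss is at most the inner product of this difference with the Bellman residual, divided by $1-\gamma$. Both bounds can be read off from the inner product. Keeping the difference intact also improves $2C$ to $C$. The argument starts from the definitions and needs no duality, contraction, or representation theorem.

The ingredients of the proof are known. Residual bounds for a \emph{greedy} policy appear in \citet{Williams1994} for the $L_\infty$ norm and in \citet{Munos2007} for weighted norms. The closest result is Theorem~2 of \citet{Xie2020}, which bounds the loss of a policy greedy for a $Q$-function by the difference between the average residuals under two true occupancy frequencies. These results do not cover a DRADP solution, which need not be greedy for the value function with the smallest residual. Our observation is that, in the comparison made by Xie and Jiang, the second frequency does not have to be a true one; it only has to vanish on non-greedy actions. The other ingredient is the usual argument for maximizers of a lower bound, used by \citet{Petrik2012} and, for closely related max--min bounds, by \citet{Jiang2020}. The latter paper bounds the width of a value interval by the residual of the policy being evaluated, whereas the bounds here involve the Bellman optimality operator.

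The weighted bound needs care in its statement. \citet{Petrik2012} defines a tightened objective $\tilde\rho_S$ for it, and the proof and the discussion there concern that objective, but the printed theorem names the basic objective $\tilde\rho$. We prove the bound for $\tilde\rho_S$ and show that it is false for $\tilde\rho$. The same example refutes the second theorem in Section~4 of that paper, a bound in terms of $\|v-v^\star\|_{1,\alpha}$, for which we prove a corrected version.

The paper proceeds as follows. Section~\ref{sec:framework} fixes the notation, and Section~\ref{sec:dradp} defines DRADP and checks that its objective is a lower bound. Section~\ref{sec:error} proves the main theorem. Section~\ref{sec:examples}, on which the proof does not depend, shows that the constants are sharp and that the corrections are needed. As in the original theorems, sampling error is not considered.

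\section{Framework and Notation} \label{sec:framework}

In this section, we recall the standard MDP concepts \citep{Puterman2005} and the one identity that the proof uses. Inequalities and absolute values of vectors are element-wise, and $\|x\|_{1,w}=w\tr|x|$ for $w\ge\zero$.

An MDP has finite sets of states $\states$ and actions $\actions$, transition probabilities $P(s,a,s')$, rewards $r(s,a)$, an initial distribution $\alpha$, and a discount factor $\gamma\in(0,1)$. A randomized policy $\pi\in\Pi_R$ is a vector of action probabilities $\pi(s,a)$; it is deterministic when all its entries are $0$ or $1$. It induces a transition matrix $P_\pi$, a reward vector $r_\pi$, a value function $v_\pi=(I-\gamma P_\pi)^{-1}r_\pi$, and a \emph{return} $\rho(\pi)=\alpha\tr v_\pi$. Its state and state--action \emph{occupancy frequencies} are the probability vectors
\[
d_\pi=(1-\gamma)\sum_{t=0}^\infty(\gamma P_\pi\tr)^t\alpha,
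\qquad
u_\pi(s,a)=d_\pi(s)\,\pi(s,a).
\]
We write $v^\star,\rho^\star,d^\star,u^\star$ for these quantities under a policy $\pi^\star$ that is optimal in every state. The \emph{policy loss} of $\pi$ is $\rho^\star-\rho(\pi)=\|v^\star-v_\pi\|_{1,\alpha}$.

Define a vector $b$ and matrices $A$ and $B$ by
\[
b(s,a)=r(s,a),\qquad
(Av)(s,a)=v(s)-\gamma\sum_{s'}P(s,a,s')\,v(s'),\qquad
(Bu)(s)=\sum_a u(s,a).
\]
In this notation, the Bellman operator $L$ is given by
\begin{equation} \label{eq:residual}
(Lv-v)(s)=\max_{a\in\actions}\,(b-Av)(s,a).
\end{equation}
A deterministic policy is \emph{greedy} for $v$ when its action attains this maximum in every state.

For $u\in\mathbb R^{\states\times\actions}$ and $v\in\mathbb R^{\states}$, let
\[
F(u,v)=\alpha\tr v+\frac{u\tr(b-Av)}{1-\gamma}.
\]
The definition of $d_\pi$ gives $A\tr u_\pi=(I-\gamma P_\pi\tr)d_\pi=(1-\gamma)\alpha$ and $b\tr u_\pi=r_\pi\tr d_\pi=(1-\gamma)\rho(\pi)$. Therefore
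\begin{equation} \label{eq:identity}
F(u_\pi,v)=\rho(\pi)\qquad\text{for all $\pi\in\Pi_R$ and all $v$.}
\end{equation}
This is the familiar telescoping identity behind reward shaping \citep{Ng1999}; see also Lemma~1 of \citet{Xie2020}.

The following assumption \citep{Munos2007} is used only for the weighted bound.
\begin{asm}[Concentration coefficient] \label{asm:smooth}
For some distribution $\mu$ on $\states$ and some constant $C$, we have $P(s,a,s')\le C\mu(s')$ for all $s,a,s'$.
\end{asm}
Summing over $s'$ shows that $C\ge1$. With $\sigma=\gamma\mu+(1-\gamma)\alpha$, every policy then satisfies
\begin{equation} \label{eq:cap}
d_\pi=(1-\gamma)\alpha+\gamma P_\pi\tr d_\pi\le(1-\gamma)\alpha+\gamma C\mu\le C\sigma .
\end{equation}

\section{Distributionally Robust Approximate Dynamic Programming} \label{sec:dradp}

In this section, we state the method of \citet{Petrik2012}. Let $\Phi_v$ and $\Phi_u$ be feature matrices with one row per state, each with $\one$ in its column span. The representable value functions $\rep$ are the column span of $\Phi_v$, and $\greedy$ is the set of policies greedy for some $v\in\rep$. The representable frequencies of a policy $\pi$, without and with Assumption~\ref{asm:smooth}, are
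\begin{align*}
\frep(\pi)&=\bigl\{u \;:\; \zero\le u\le\pi,\ \ \Phi_u\tr A\tr u=(1-\gamma)\Phi_u\tr\alpha\bigr\},\\
\frep_S(\pi)&=\bigl\{u\in\frep(\pi) \;:\; Bu\le C\sigma\bigr\}.
\end{align*}
Both sets are compact and contain $u_\pi$, the second one by \eqref{eq:cap}.\footnote{The displayed definition of $\frep_S$ in \citet{Petrik2012} has $\sigma$ in place of $C\sigma$, while the proofs there use $C\sigma$. The factor cannot be omitted: $Bu$ and $\sigma$ both have mass one, so $Bu\le\sigma$ forces $Bu=\sigma$, and the set may then be empty.} Their elements are probability vectors, because $\one$ is in the span of $\Phi_u$ and $A\one=(1-\gamma)\one$.

\begin{defn}
Given a set of policies $\tilde\Pi\subseteq\Pi_R$, DRADP returns a maximizer over $\tilde\Pi$ of
\[
\tilde\rho(\pi)=\max_{v\in\rep}\,\min_{u\in\frep(\pi)}F(u,v).
\]
Under Assumption~\ref{asm:smooth}, the objective $\tilde\rho_S$ is defined in the same way from $\frep_S$.
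\end{defn}

\begin{thm} \label{thm:lower}
For every $\pi\in\Pi_R$, we have $\tilde\rho(\pi)\le\rho(\pi)$ and, under Assumption~\ref{asm:smooth}, $\tilde\rho_S(\pi)\le\rho(\pi)$. Equality holds when $\pi$ is deterministic and $\Phi_u$ is invertible.
\end{thm}
\begin{proof}
For the inequalities, choose $u=u_\pi$ in the minimum and apply \eqref{eq:identity}. For a deterministic $\pi$ and an invertible $\Phi_u$, each $u\in\frep(\pi)$ is supported on the actions of $\pi$ and satisfies $(I-\gamma P_\pi\tr)Bu=A\tr u=(1-\gamma)\alpha$. Hence $u_\pi$ is the only choice.
\end{proof}

\section{Approximation Error Bounds} \label{sec:error}

This section proves the main theorem in both norms at once. The theorem covers every maximizer, deterministic or randomized, and does not require $\Phi_u=\Phi_v$.

\begin{thm} \label{thm:main}
Let $\greedy\subseteq\tilde\Pi\subseteq\Pi_R$.
\begin{enumerate}
\item[(i)] If $\bar\pi$ maximizes $\tilde\rho$ over $\tilde\Pi$, then
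\[
\rho^\star-\rho(\bar\pi)\le\frac{2}{1-\gamma}\min_{v\in\rep}\|v-Lv\|_\infty .
\]
\item[(ii)] If Assumption~\ref{asm:smooth} holds and $\bar\pi$ maximizes $\tilde\rho_S$ over $\tilde\Pi$, then
\[
\rho^\star-\rho(\bar\pi)\le\frac{C}{1-\gamma}\min_{v\in\rep}\|v-Lv\|_{1,\sigma}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
For (ii), read $\frep_S$ and $\tilde\rho_S$ in place of $\frep$ and $\tilde\rho$. Fix any $v\in\rep$. Let $\pi\in\tilde\Pi$ be greedy for $v$, let $u$ minimize $F(\cdot,v)$ over $\frep(\pi)$, and let $d=Bu$. By Theorem~\ref{thm:lower} and the choices of $\bar\pi$ and $u$,
\begin{equation} \label{eq:first}
\rho(\bar\pi)\ \ge\ \tilde\rho(\bar\pi)\ \ge\ \tilde\rho(\pi)\ \ge\ F(u,v).
\end{equation}
Subtract this from $\rho^\star=F(u^\star,v)$, which is \eqref{eq:identity}, to get
\begin{equation} \label{eq:second}
(1-\gamma)\bigl(\rho^\star-\rho(\bar\pi)\bigr)\ \le\ (u^\star-u)\tr(b-Av)\ \le\ (d^\star-d)\tr(Lv-v).
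\end{equation}
The last step holds by \eqref{eq:residual}: we have $(b-Av)(s,a)\le(Lv-v)(s)$ everywhere, with equality wherever $u(s,a)>0$, since $u\le\pi$ and $\pi$ is greedy.

In (i), $d^\star$ and $d$ are probability vectors, so $\|d^\star-d\|_1\le2$. In (ii), both lie between $\zero$ and $C\sigma$, so $|d^\star-d|\le C\sigma$. Substituting in \eqref{eq:second} gives the two bounds.
\end{proof}

Inequality \eqref{eq:first} alone yields a bound without the factor $1/(1-\gamma)$.

\begin{cor} \label{cor:direct}
In either case of Theorem~\ref{thm:main},
\[
\rho^\star-\rho(\bar\pi)\le\|v-v^\star\|_{1,\alpha}\qquad\text{for every $v\in\rep$ with $v\le Lv$.}
\]
\end{cor}
\begin{proof}
By \eqref{eq:first}, $\rho(\bar\pi)\ge F(u,v)=\alpha\tr v+d\tr(Lv-v)/(1-\gamma)\ge\alpha\tr v$. Subtract this from $\rho^\star=\alpha\tr v^\star$.
\end{proof}

\citet{Petrik2012} states this bound under the weaker condition $v\le v^\star$. The proof there replaces $(I-\gamma P_{\pi^\star})v\le r_{\pi^\star}$ by $v\le v^\star$, but only the first of these conditions implies the other. The next section shows that $v\le v^\star$ is not sufficient.

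\section{Examples} \label{sec:examples}

In this section, we use two small MDPs to show the limits of the results above. Both have $\Phi_u=\Phi_v$, so $F(u,v)=b\tr u/(1-\gamma)$ for all representable $u$ and $v$, and
\[
(1-\gamma)\,\tilde\rho(\pi)=\min_{u\in\frep(\pi)}b\tr u .
\]
In both, the rewards depend only on the state. Every deterministic policy is thus greedy for $v=\zero$ and belongs to any $\tilde\Pi\supseteq\greedy$.

\paragraph{Sharpness of the Constants}
The first example is in the spirit of the tightness examples for greedy policies \citep{Williams1994}.

\begin{prop}
Neither bound in Theorem~\ref{thm:main} remains true when its right-hand side is multiplied by an absolute constant smaller than one.
\end{prop}
\begin{proof}
Take states $1$ and $2$ with rewards $1$ and $-1$, and let action $j\in\{1,2\}$ always lead to state $j$. Use only the constant feature, with $\alpha=\mu=(\frac12,\frac12)$ and $C=2$. Then $C\sigma=\one$, so $\tilde\rho_S=\tilde\rho$. Each $\frep(\pi)$ contains a frequency concentrated on state $2$, so all policies have the objective value $-1/(1-\gamma)$. In particular, always taking action $2$ is a maximizer, and its loss is $2\gamma/(1-\gamma)$. The choice $v=\zero$ shows that both right-hand sides are at most $2/(1-\gamma)$. Now let $\gamma\to1$.
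\end{proof}

\paragraph{Necessity of the Corrections}
As printed, the second and third theorems in Section~4 of \citet{Petrik2012} bound the loss of a maximizer of $\tilde\rho$ by
\begin{equation} \label{eq:printed}
\min_{v\in\rep,\ v\le v^\star}\|v-v^\star\|_{1,\alpha}
\qquad\text{and}\qquad
\frac{2C}{1-\gamma}\min_{v\in\rep}\|v-Lv\|_{1,\sigma},
\end{equation}
respectively. No rule for breaking ties and no larger constant can rescue these statements.

\begin{prop} \label{prop:counter}
For each $\gamma\in(0,1)$ and $\eta\in[0,\frac12)$, there is a three-state MDP with two features that satisfies Assumption~\ref{asm:smooth} with $C=2/(1-\eta)$ and has the following properties. For any $\tilde\Pi\supseteq\greedy$, every maximizer of $\tilde\rho$ has the loss $(1-2\eta)\gamma/(1-\gamma)$. Each of the two minima in \eqref{eq:printed} is at most $2\eta$.
\end{prop}
\begin{proof}
The states $1,2,3$ have rewards $0,1,-1$, and the actions are $\mathrm{stay}$ and $\mathrm{go}$. Taking $\mathrm{stay}$ in state $1$ leads to state $1$; every other state--action pair leads to state $2$. The features are $\one$ and the indicator of state $1$. Let $\alpha=(1-2\eta,\eta,\eta)$ and $\mu=(\frac{1-\eta}{2},\frac{1-\eta}{2},\eta)$. Assumption~\ref{asm:smooth} holds because $C\mu(1)=C\mu(2)=1$ and no transition enters state $3$.

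The set $\frep(\pi)$ consists of the probability vectors $u\le\pi$ with
\[
(1-\gamma)\,u(1,\mathrm{stay})+u(1,\mathrm{go})=(1-\gamma)(1-2\eta).
\]
If $\pi(1,\mathrm{go})=0$, every such $u$ has mass $2\eta$ outside state $1$, so $b\tr u\ge-2\eta$. If $\pi(1,\mathrm{go})>0$, then $u_\pi$ has mass $m>2\eta$ outside state $1$. Moving all of this mass to state $3$, in the proportions $\pi(3,\cdot)$, gives $u\in\frep(\pi)$ with $b\tr u=-m<-2\eta$. Every maximizer therefore stays in state $1$. Since the actions do not matter in the other states and
\[
v^\star=\frac{1}{1-\gamma}\,(\gamma,\ 1,\ 2\gamma-1),
\]
its loss is $(1-2\eta)\gamma/(1-\gamma)$.

A value function is representable exactly when $v(2)=v(3)$, and $v^\star(2)-v^\star(3)=2$. The representable function $v=v^\star-(0,2,0)$ satisfies $v\le v^\star$ and $\|v-v^\star\|_{1,\alpha}=2\eta$. The representable function $v=v^\star+(0,0,2)$ satisfies $Lv=v^\star$, because no transition enters state $3$. Hence $\|v-Lv\|_{1,\sigma}=2\sigma(3)=2\eta$.
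\end{proof}

For instance, $\gamma=1/2$ and $\eta=1/100$ give a loss of $0.98$, while the two expressions in \eqref{eq:printed} are at most $0.02$ and $0.17$.

The example also locates the gap in the original proof of Theorem~\ref{thm:main}(i). An intermediate line of that proof bounds the loss by
\[
\frac{1}{1-\gamma}\,\min_{v\in\rep}\,\min_{\pi\in\greedy}\,\max_{u_1,u_2\in\frep(\pi)}(u_1-u_2)\tr(Av-b).
\]
For $\eta=0$ and a policy $\pi$ that stays in state $1$, the set $\frep(\pi)$ is a single point. The expression is then zero, although the loss is $\gamma/(1-\gamma)$. Inequality \eqref{eq:second} avoids this step because it keeps $u^\star$ itself.

\section{Conclusion}

This paper derives the DRADP residual bounds from a single comparison between the optimal occupancy frequency and the worst representable frequency of a greedy policy. The comparison proves the original $L_\infty$ bound and halves the constant in the weighted bound for $\tilde\rho_S$. It uses only that each uncertainty set is a compact set of distributions that contains the true frequency and is supported on the actions of the policy. Inequality \eqref{eq:second} therefore also applies to any other uncertainty sets with these properties.

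\end{document}
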